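# State Space Model with Gated HiPPO Operator: Exact Gain Formula for Trained and Selective Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

The continuous limit of the HiPPO matrix belongs to a family of Volterra operators with two function-valued parameters. These parameters do not affect the spectrum, so eigenvalues cannot tell which choices are stable. We determine exactly how much the state can be amplified when the parameters are trained, and when the input selects them at every step. The answer is a closed formula, and a diagonal Lyapunov function certifies it without loss. As consequences, a stable trained operator produces no kernel that the frozen operator cannot produce, and switching between two nearly contractive copies of the HiPPO matrix can amplify the state exponentially in the dimension.

## 1. Introduction

A recurrent network is useful on long sequences only if long products of its transition matrices stay under control. State Space Models (SSMs) obtain this control from structure. The Linear State Space Layer (LSSL) and S4 (Gu et al., 2021; 2022) start from the HiPPO matrix (Gu et al., 2020), whose flow is contractive. Mamba (Gu & Dao, 2024) lets the transition depend on the input and keeps it diagonal, so that eigenvalues still decide stability.

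Takabatake & Yaguchi (2026) recently identified the limit of the HiPPO matrix in the state direction, the Continuized-HiPPO (CHIP) Operator. They embedded it in a family called parametric CHIP, with kernel $\varphi(x)\psi(\xi)$ for $\xi<x$, and solved the resulting SSM explicitly. This makes $\varphi$ and $\psi$ natural candidates for training, or for selection by the input. However, the spectrum is a single point that does not depend on them. We therefore ask: **how much can a trained or selective CHIP amplify its state?**

For a general family of non-normal matrices, even the finiteness of this amplification is undecidable. Here it can be computed. Stability forces $\varphi\psi\le0$, and after that only the *gate* $|\rho|=|\varphi/\psi|^{1/2}$ matters. If the input chooses among finitely many smooth gates $\rho_a$, the worst-case amplification is exactly

$$\max_{x\le y}\ \exp\int_x^y\max_a\frac{\mathrm d}{\mathrm ds}\log|\rho_a(s)|\,\mathrm ds. \tag{1}$$

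The reason is that CHIP carries rapidly oscillating states toward larger $x$ without loss. At each position on the way, the input can choose the gate that rises fastest.

**Contributions**

- For all $\varphi,\psi\in L^2$, we find the growth rate and the exact gain of parametric CHIP. We also show what the resolvent test misses (Section 4).
- We prove that a trained operator yields new kernels if and only if its gain is infinite (Section 5).
- We prove (1), together with a converse Lyapunov theorem that loses no constant (Section 6).
- We transfer the formula to the $N\times N$ HiPPO matrix. It is exact as $N\to\infty$ for continuous gates. For arbitrary gates under the bilinear rule, it is correct within an asymptotically optimal factor $\sqrt{2N-1}$ (Section 7).

## 2. Background

### 2.1. LSSL and Selection

An LSSL maps $u$ to $Ch$, where $h'=Ah+Bu$. Its convolution kernel is $Ce^{tA}B$. With step size $\Delta>0$, the state transition is one of

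$$e^{\Delta A}\quad\text{(zero-order hold)},\qquad \left(I-\tfrac\Delta2A\right)^{-1}\left(I+\tfrac\Delta2A\right)\quad\text{(bilinear)}.$$

In a *selective* layer, the input chooses at each step both $\Delta$ and a member of a family $\{A_a\}_{a\in U}$.

**Definition 2.1.** *The gains $G^{\rm zoh}$ and $G^{\rm bil}$ of a family are the suprema of the norms of all finite products of steps of the respective type, including the empty product. Its Lyapunov constant $\Lambda$ is the infimum of $\|S\|\|S^{-1}\|$ over all invertible $S$ that make every $SA_aS^{-1}$ dissipative.*

Here $A$ is dissipative if $A+A^*\le0$, and $\inf\emptyset=\infty$. Both steps of a dissipative operator are contractions, so

$$G^{\rm zoh}\le\Lambda,\qquad G^{\rm bil}\le\Lambda. \tag{2}$$

For a single operator, $G^{\rm zoh}=\sup_{t\ge0}\|e^{tA}\|$.

### 2.2. HiPPO and Parametric CHIP

Let $\chi(x)=\sqrt{2x+1}$ and $\chi_n=\chi(n)$. The HiPPO matrix $A^{\rm hippo}$ is lower triangular and indexed by $0,\dots,N-1$. Its entries are $-\chi_j\chi_k$ for $j>k$ and $-(j+1)$ on the diagonal.

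For $\varphi,\psi\in L^2((0,L),\mathbb C)$, put

$$\mathcal K_{\varphi,\psi}[f](x)=\varphi(x)\int_0^x\psi(\xi)f(\xi)\,\mathrm d\xi,\qquad \gamma(x,\xi)=\int_\xi^x\varphi\psi .$$

The state operator of parametric CHIP is $\mathcal K_{\varphi,\psi}+\omega\mathcal I$ with $\omega\in\mathbb R$. CHIP itself is $\mathcal K_{\chi,-\chi}-\frac12\mathcal I$. The term $\omega\mathcal I$ only multiplies the flow by $e^{\omega t}$, so we study $\mathcal K=\mathcal K_{\varphi,\psi}$. Section 7 restores the damping. After a linear change of variable we may take $L=1$.

By Lemma 6.5 of Takabatake & Yaguchi (2026), for $n\ge1$ the power $\mathcal K^n$ has the kernel

$$\varphi(x)\psi(\xi)\,\frac{\gamma(x,\xi)^{n-1}}{(n-1)!},\qquad \xi<x. \tag{3}$$

In particular, the spectrum of $\mathcal K$ is always $\{0\}$.

### 2.3. Rate and Gate

**Definition 2.2.** *Where $\varphi\psi<0$, we call $p=-\varphi\psi$ the rate and $\rho=\varphi/\sqrt p$ the gate.*

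In these terms the kernel of $\mathcal K$ is

$$-\sqrt{p(x)p(\xi)}\;\frac{\rho(x)}{\rho(\xi)}. \tag{4}$$

Suppose that $p>0$ almost everywhere. The variable $X=\int_0^xp$ then turns $\mathcal K$ unitarily into its *normal form* $-\rho\mathcal V\rho^{-1}$ on $L^2(0,M)$ (Lemma A.1). Here $M=\int p$ and $\mathcal V[f](x)=\int_0^xf$. CHIP has the gate $\rho=1$.

## 3. Related Work

### 3.1. Non-Normality of HiPPO

The eigenvectors of the HiPPO matrix are exponentially ill-conditioned (Gu et al., 2022), and Yu et al. (2024) address this by pseudospectral methods. For a general $N\times N$ matrix, the Kreiss constant of the pseudospectra determines the gain only within a factor $eN$ (Spijker, 1991). Takabatake & Yaguchi (2026) analyze the eigenvalues of the normal part and the explicit solution, and do not consider stability. We use their formula (3) and their embedding of matrices as operators with step-function kernels.

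### 3.2. Switched Systems and Lyapunov Functions

The inequalities (2) cannot be reversed in general. A bounded semigroup on a Hilbert space need not be similar to a contraction semigroup (Packel, 1969). A stable switched system need not have a quadratic Lyapunov function (Dayawansa & Martin, 1999). Boundedness of all products of two matrices is undecidable (Blondel & Tsitsiklis, 2000).

Compact families of stable triangular matrices do have a common diagonal Lyapunov function (Liberzon et al., 1999). That construction gives no control uniform in the dimension. We identify the optimal Lyapunov function for our class, using the extremal-norm idea of Rota & Strang (1960).

### 3.3. The Volterra Operator

Under smoothness and nondegeneracy assumptions, a Volterra operator is similar to a multiple of $\mathcal V$ (Kalisch, 1957). This can establish that one operator has finite gain. It gives neither the value of the gain nor any information on switching.

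A similarity due to Pedersen (see Allan, 1997) shows that $\|(\mathcal I-\mathcal V)^n\|\le e$ on $L^2(0,1)$. Montes-Rodríguez et al. (2005) found the growth $n^{|1/4-1/(2q)|}$ of these powers on $L^q$. The exponent $1/4$ also arises from a Bessel kernel in the inverse generator problem (deLaubenfels, 1988; Zwart, 2007), and Theorem 4.5 uses the same estimate of that kernel.

Our upper bound for one operator is analogous to the fact that power-bounded weighted shifts are similar to contractions (Shields, 1974). The factorization in Section 5 follows Sarason (1967), and the wave packets in Section 6 are a standard semiclassical tool. To our knowledge, the exact gain formulas and their consequences below are new.

## 4. Gain of Parametric CHIP

### 4.1. Leading-Order Growth

**Theorem 4.1.** *Let $\varphi,\psi\in L^2$ and $\beta=\max_{\xi\le x}\operatorname{Re}\sqrt{\gamma(x,\xi)}$, with the principal square root. Then*

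$$\|e^{t\mathcal K}\|\le1+t\|\varphi\|\|\psi\|e^{2\beta\sqrt t},\qquad \lim_{t\to\infty}\frac{\log\|e^{t\mathcal K}\|}{\sqrt t}=2\beta .$$

*Moreover, $\beta=0$ if and only if $\varphi\psi$ is real and nonpositive almost everywhere.*

*Proof.* Given in Appendix B.

The growth is thus either at most linear or exponential in $\sqrt t$. Any phase error in $\varphi\psi$ on a set of positive measure leads to the second case.

### 4.2. The Exact Gain

**Definition 4.2.** *Let $\Gamma(\varphi,\psi)$ be the infimum of all $C\ge1$ such that*

$$|\varphi(y)\psi(x)|\le C^2\,|\varphi(x)\psi(y)|\quad\text{for almost all pairs }x<y.$$

When $\varphi\psi<0$ almost everywhere, this is the largest rise of the gate:

$$\Gamma=\operatorname*{ess\,sup}_{x<y}\frac{|\rho(y)|}{|\rho(x)|}. \tag{5}$$

**Theorem 4.3.** *Let $\varphi,\psi\in L^2$ with $\varphi\psi\le0$. Then*

$$\sup_{t\ge0}\|e^{t\mathcal K}\|=\Lambda=\Gamma(\varphi,\psi).$$

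*If this number is finite, then a multiplication operator attains $\Lambda$, and $\|e^{t\mathcal K}\|\to\Gamma$ as $t\to\infty$. In that case the norms of the powers of any fixed bilinear step are also at most $\Gamma$ and converge to $\Gamma$.*

*Proof.* Given in Appendix C.

Theorems 4.1 and 4.3 together give the gain $G^{\rm zoh}$ of every separable Volterra operator.

As an example, take $p=1$ and $\rho=e^{x/2}$. This $\mathcal K$ is a convolution with Laplace symbol $-1/(s-\frac12)$. Its bilinear step with $\Delta=1$ has the symbol $1-1/s$, so it equals $\mathcal I-\mathcal V$. We obtain the sharp form of Pedersen's bound.

**Corollary 4.4.** *On $L^2(0,1)$, we have $\sup_n\|(\mathcal I-\mathcal V)^n\|=\lim_n\|(\mathcal I-\mathcal V)^n\|=\sqrt e$.*

### 4.3. The Resolvent Test

A common substitute for the gain is the Kreiss constant

$$\operatorname{Kr}(\mathcal K)=\sup_{\operatorname{Re}s>0}\operatorname{Re}s\,\|(s-\mathcal K)^{-1}\|.$$

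It sees only an averaged version of (5). In normal form, define

$$[\rho]=\sup_{x,\ \delta>0}\frac1\delta\left(\int_{x-\delta}^x|\rho|^{-2}\right)^{1/2}\left(\int_x^{x+\delta}|\rho|^2\right)^{1/2},$$

with both integrals restricted to $(0,M)$. Finiteness of $[\rho]$ is the one-sided Muckenhoupt condition of Sawyer (1986).

**Theorem 4.5.** *Let $\varphi\psi<0$ almost everywhere. With an absolute constant $C$,*

$$e^{-2}[\rho]\le\operatorname{Kr}(\mathcal K)\le1+6[\rho],\qquad \|e^{t\mathcal K}\|\le1+C[\rho](Mt)^{1/4}.$$

*The exponent $1/4$ cannot be lowered. For $M=1$ and $\rho=x^\alpha$ with $0<\alpha<\frac12$, the Kreiss constant is finite, while $\|e^{t\mathcal K}\|\ge ct^{\alpha/2}$ for some $c>0$ and all large $t$.*

*Proof.* Given in Appendix D.

## 5. Kernels of a Trained Operator

We next ask whether training $\varphi$ and $\psi$ enlarges the set of kernels. The input and output vectors $b,c\in L^2$ are free in both models. Call $\langle e^{t\mathcal K_{\chi,-\chi}}b',c'\rangle$ a *frozen kernel* of length $L$ when $b',c'\in L^2(0,L)$.

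**Theorem 5.1.** *Let $\varphi\psi\ne0$ almost everywhere, and put $G=\sup_{t\ge0}\|e^{t\mathcal K}\|$.*

1. *Suppose $G<\infty$, and let $L^2+L=\int|\varphi\psi|$. Every kernel $\langle e^{t\mathcal K}b,c\rangle$ is a frozen kernel of length $L$ with*
$$\|b'\|\|c'\|\le G\,\|b\|\|c\|.$$
*No smaller constant works for all $b,c$.*
2. *Suppose $G=\infty$. Then some kernel of $\mathcal K$ is not a frozen kernel of any length.*

*Proof.* Given in Appendix E.

Absorbing the gate into $b$ and $c$ would cost $\sup|\rho|/\inf|\rho|$, which can be infinite even when $G=1$. The theorem charges only for the rises of the gate.

## 6. Gain of Selective CHIP

Let $U$ be any set of modes. For $a\in U$, let $\mathcal K_a$ have the kernel (4) with rate $p_a$ and gate $\rho_a$. We assume the following.

- Each $p_a$ is continuous on $[0,1]$, and positive and $C^1$ on $(0,1)$.
- Each $\rho_a:[0,1]\to\mathbb C\setminus\{0\}$ is continuous.

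**Definition 6.1.** *A chain consists of points $0\le x_0\le\dots\le x_m\le1$ and modes $a_1,\dots,a_m$. Define*

$$\Gamma_U=\sup_{\text{chains}}\ \prod_{l=1}^m\frac{|\rho_{a_l}(x_l)|}{|\rho_{a_l}(x_{l-1})|}. \tag{6}$$

**Theorem 6.2.** *The family $\{\mathcal K_a\}$ satisfies*

$$G^{\rm zoh}=G^{\rm bil}=\Lambda=\Gamma_U .$$

*When this number is finite, a multiplication operator attains $\Lambda$. When $U$ is finite and the gates are $C^1$, it equals (1).*

*Proof.* Given in Appendix F.

The rates and the phases of the gates do not enter the answer, although the operators $\mathcal K_a$ need not commute.

**Corollary 6.3.**

1. *Two modes have finite gain if and only if $\log|\rho_2/\rho_1|$ has bounded variation.*
2. *A family has finite gain if and only if there is one function $w>0$, with $w$ and $1/w$ bounded, that makes every $w|\rho_a|$ non-increasing.*

*Proof.* For two modes, the product in (6) is $|\rho_1(x_m)/\rho_1(x_0)|$ times the exponential of a sum of increments of $\log|\rho_2/\rho_1|$ over non-overlapping intervals. This gives the first claim. For the second, such a $w$ bounds (6) by $\sup w/\inf w$, and Appendix F constructs $w$ when $\Gamma_U<\infty$. $\square$

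The factor $w$ can be absorbed into $B$ and $C$. Restricting a selective layer to gates of non-increasing modulus therefore guarantees gain $1$ and excludes no model of finite gain. In finite dimensions, cumulative products of sigmoids along the state index provide such gates.

## 7. Comparison with the HiPPO Matrix

The finite counterpart of a gate is an invertible diagonal matrix $D_a=\operatorname{diag}(d_{a,0},\dots,d_{a,N-1})$. Consider

$$A_a=D_aA^{\rm hippo}D_a^{-1},\qquad \Gamma_N=\max_{j\le k}\prod_{n=j}^{k-1}\sup_{a\in U}\left|\frac{d_{a,n+1}}{d_{a,n}}\right|.$$

Every $A_a$ has the eigenvalues $-1,\dots,-N$. For finite $U$, the number $\Gamma_N$ takes $O(N|U|)$ operations to compute.

**Theorem 7.1.** *For every $N$ and arbitrary gates,*

$$G^{\rm zoh}\le\Gamma_N,\qquad \frac{\Gamma_N}{\sqrt{2N-1}}\le G^{\rm bil}\le\Lambda\le\Gamma_N .$$

*For $N\ge2$, the infimum of $G^{\rm bil}/\Gamma_N$ over all gates is at most $\sqrt{2N-1}/(2N-2)$. Hence the factor in the lower bound is asymptotically optimal.*

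**Theorem 7.2.** *Let $d_{a,n}=\rho_a\big((n+\frac12)/N\big)$ with continuous nonvanishing gates $\rho_a$. Then $G^{\rm zoh}$, $G^{\rm bil}$ and $\Lambda$ are at most $\Gamma_U$ for every $N$, and all three converge to $\Gamma_U$ as $N\to\infty$.*

Gates that vary from one coordinate to the next can behave much worse.

**Proposition 7.3.** *Let $\kappa>1$, $D_1=\operatorname{diag}(1,\kappa,1,\kappa,\dots)$ and $D_2=\operatorname{diag}(\kappa,1,\kappa,1,\dots)$. Each of $A_1,A_2$ alone has gain at most $\kappa$. For the pair, $\Gamma_N=\kappa^{N-1}$ and*

$$G^{\rm bil}\ge\frac{\kappa^{N-1}}{\sqrt{2N-1}},\qquad G^{\rm zoh}\ge\frac{\kappa^{N-1}}{N(2N+1)^{3/2}}.$$

*Proof.* All three statements are proved in Appendix G.

For $N=256$ and $\kappa=1.1$, neither matrix alone amplifies any state by more than $10\%$. Yet a suitable sequence of $255$ bilinear steps amplifies $e_0$ by more than $10^9$.

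## 8. Conclusion

The stability of parametric CHIP is decided by the sign of $\varphi\psi$ and by the rises of $|\varphi/\psi|$ along the state axis. For a fixed operator, the gain is the largest rise of the gate. Under selection, the rises of all modes accumulate. The same quantity controls the HiPPO matrix and gives a complete parametrization of the stable selective models in this class.

Our gains are worst cases over states and selection sequences, and we make no claim about typical inputs. Kernels of higher rank, and the exact value of $G^{\rm zoh}$ for irregular gates at finite $N$, remain open.

## A. Three Lemmas

**Lemma A.1.** *Let $p=-\varphi\psi\ge0$, $E=\{p>0\}$ and $M=\int p>0$. Suppose that the kernel of $\mathcal K$ vanishes almost everywhere outside $E\times E$. Then $\mathcal K$ is the direct sum of $0$ and an operator unitarily equivalent to $-\rho\mathcal V\rho^{-1}$ on $L^2(0,M)$. Here $\rho,1/\rho\in L^2(0,M)$, and $\Gamma$ is given by (5).*

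*Proof.* Put $X(x)=\int_0^xp$ and $JF=\sqrt p\,(F\circ X)$. The map $X$ carries $p\,\mathrm dx$ to Lebesgue measure, so $J:L^2(0,M)\to L^2(E)$ is an isometry. It is onto, because its range contains $\sqrt p\,\mathbb 1_{(0,x)}$ for every $x$.

Let $\rho=J^{-1}(\varphi\mathbb 1_E)$, which is the gate as a function of $X$. On $E$ we have $\psi=-J(1/\rho)$. Substitution in the integral gives $\mathcal KJ=-J\rho\mathcal V\rho^{-1}$. Since $X$ is monotone, Definition 4.2 becomes (5). $\square$

**Lemma A.2.** *Let $q\in L^2$, and let $r>0$ be non-increasing. The Volterra operator with kernel $-q(x)\overline{q(\xi)}\,r(x)/r(\xi)$ is dissipative. The same holds for a lower triangular matrix with entries of this form, halved on the diagonal.*

*Proof.* Let $\ell=\log r$. The operator plus its adjoint has the kernel $-q(x)\overline{q(\xi)}e^{-|\ell(x)-\ell(\xi)|}$ on the whole square. For the standard Cauchy distribution $\mu$,

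$$e^{-|\ell(x)-\ell(\xi)|}=\int e^{i\theta\ell(x)}e^{-i\theta\ell(\xi)}\,\mathrm d\mu(\theta). \tag{7}$$

The sum is therefore an average of negative semidefinite operators of rank one. The matrix case is identical. $\square$

We write $\hat f(\zeta)=\int f(x)e^{-i\zeta x}\mathrm dx$ and extend functions on an interval by zero.

**Lemma A.3.** *The operator $e^{-t\mathcal V}$ is the compression to $L^2(0,M)$ of the unitary Fourier multiplier $e^{it/\zeta}$. The $n$-th power of the bilinear step of $-\mathcal V$ is the compression of the unitary multiplier $e^{2in\arctan(\Delta/(2\zeta))}$. For fixed $\Delta$ and $|n\Delta-t|\le\Delta$, the two multipliers differ by $O(|\zeta|^{-1}+t|\zeta|^{-3})$ on $|\zeta|\ge1$.*

*Proof.* Work on the half-line and restrict to $(0,M)$ afterwards. This is allowed because $\mathcal V[f](x)$ depends only on the values of $f$ on $(0,x)$.

The Laplace transform turns $\mathcal V$ into $1/s$. It turns the two operators into $e^{-t/s}$ and $\big((s-\Delta/2)/(s+\Delta/2)\big)^n$. Both functions are bounded on $\operatorname{Re}s>0$, and their values at $s=i\zeta$ are the stated multipliers. The last claim follows from $\arctan z=z+O(z^3)$. $\square$

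## B. The Proof of Theorem 4.1

The facts on Bessel functions used here and in Appendix D are in Olver et al. (2010, Chapter 10).

By (3), the kernel of $\mathcal Ke^{t\mathcal K}$ is $\varphi(x)\psi(\xi)I_0(2\sqrt{t\gamma(x,\xi)})$. Since $|I_0(z)|\le e^{|\operatorname{Re}z|}$, its norm is at most $\|\varphi\|\|\psi\|e^{2\beta\sqrt t}$. Integration in $t$ gives the upper bound.

The spectral radius of $e^{t\mathcal K}$ is $1$, so $\|e^{t\mathcal K}\|\ge1$. This proves the limit when $\beta=0$.

Now let $0<\beta'<\beta$, and let $\xi_0<x_0$ attain $\beta$. Shrink $[\xi_0,x_0]$ until both endpoints lie in the closed support of $|\varphi\psi|\,\mathrm dx$. This does not change $\gamma(x_0,\xi_0)$.

On a small rectangle around $(x_0,\xi_0)$ we have $\operatorname{Re}\sqrt\gamma\ge\beta'$, and $|\varphi(x)\psi(\xi)|^2$ has positive integral there. The values of $\sqrt\gamma$ on this rectangle lie in a closed subsector of the right half-plane, where $I_0(z)\sim e^z/\sqrt{2\pi z}$ uniformly. Hence, for some $c>0$ and all large $t$, the Hilbert–Schmidt norms satisfy

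$$\|\mathcal K\|_{\rm HS}\,\|e^{t\mathcal K}\|\ge\|\mathcal Ke^{t\mathcal K}\|_{\rm HS}\ge c\,t^{-1/4}e^{2\beta'\sqrt t}.$$

Letting $\beta'\to\beta$ proves the limit.

Finally, $\beta=0$ means that $\int_\xi^x\varphi\psi\in(-\infty,0]$ for all $\xi\le x$. By Lebesgue differentiation, this is equivalent to $\varphi\psi\le0$ almost everywhere. $\square$

## C. The Proof of Theorem 4.3

Let $E=\{\varphi\psi\ne0\}$.

**Step 1: the degenerate case.** Suppose that the kernel $\varphi(y)\psi(x)$, $x<y$, is nonzero on a set of positive measure outside $E\times E$. On that set $\varphi(x)\psi(y)=0$, so $\Gamma=\infty$. We show that the semigroup is unbounded.

Passing to the adjoint and reflecting the interval exchanges the roles of $\varphi$ and $\psi$. We may therefore assume that $y\notin E$ on a part of this set with positive measure. Put $Y(y)=\int_0^y|\psi|^2$. There is then a compact set $Z$ of positive measure on which $\varphi\ne0$, $\psi=0$ and $Y>0$. The image $S=Y(Z)$ is a compact null set, and $0\notin S$.

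Let $F_m(v)=\max\{0,1-m\operatorname{dist}(v,S)\}$. For large $m$ we have $F_m(0)=0$, and so

$$\varphi\,F_m(Y)=\mathcal K\big[\overline\psi\,F_m'(Y)\big].$$

These functions converge in $L^2$ to $g=\varphi\,\mathbb 1_S(Y)\ne0$. Moreover $\int|\psi|^2\mathbb 1_S(Y)=|S|=0$, which gives $\mathcal Kg=0$.

If the semigroup were bounded, the averages $t^{-1}\int_0^te^{s\mathcal K}\mathrm ds$ would tend to zero on the closure of the range of $\mathcal K$. But they fix $g$. Hence the gain is infinite, and so is $\Lambda$ by (2).

In the remaining case, either $\mathcal K=0$ and the theorem is trivial, or Lemma A.1 applies. We continue in normal form.

**Step 2: the lower bound.** Let $G_*=\liminf_{t\to\infty}\|e^{t\mathcal K}\|$. Fix $0<\delta<M$ and put $\eta=\sqrt{t/\delta}$. Take $f,g\in L^2$ supported on a set where $\rho$ and $1/\rho$ are bounded. Such functions are dense. Lemma A.3 gives

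$$\big\langle e^{t\mathcal K}(e^{i\eta x}f),\,e^{i\eta x}g\big\rangle=\frac1{2\pi}\int e^{it/(\eta+v)}\,\widehat{f/\rho}\,(v)\,\overline{\widehat{\bar\rho g}(v)}\,\mathrm dv .$$

For fixed $v$, we have $t/(\eta+v)=\delta\eta-\delta v+O(1/\eta)$. Remove the constant phase $e^{i\delta\eta}$ and apply dominated convergence. The multiplier becomes translation by $\delta$, and therefore

$$\left|\int_0^{M-\delta}\frac{\rho(x+\delta)}{\rho(x)}f(x)\overline{g(x+\delta)}\,\mathrm dx\right|\le G_*\|f\|\|g\|.$$

Thus $|\rho(x+\delta)/\rho(x)|\le G_*$ for almost every $x$. Since $\delta$ is arbitrary, Fubini's theorem gives $\Gamma\le G_*$.

The argument also applies to the powers of a bilinear step, with $t=n\Delta$. Indeed, at $\zeta=\eta+v$ the two multipliers differ by $O(1/\eta)$.

**Step 3: the upper bound.** Let $\Gamma<\infty$, and put $r(x)=\operatorname{ess\,inf}_{\xi<x}|\rho(\xi)|$. This function is non-increasing. At Lebesgue points of $|\rho|$ we have $r\le|\rho|$, and (5) gives $|\rho|\le\Gamma r$. Hence

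$$0<r\le|\rho|\le\Gamma r\quad\text{almost everywhere}. \tag{8}$$

Let $w=r/|\rho|$, which takes values in $[1/\Gamma,1]$. By Lemma A.2 with $q=\rho/|\rho|$, the operator $w\mathcal Kw^{-1}$ is dissipative. So $\Lambda\le\Gamma$. Together with (2) and Step 2, this proves all the claims. $\square$

## D. The Proof of Theorem 4.5

We work in normal form. For $F\ge0$, let $P_F$ be the Volterra operator with kernel $|\rho(x)/\rho(\xi)|\,F(x-\xi)$. We first show that, for non-increasing $F$,

$$\|P_F\|\le6[\rho]\int_0^MF. \tag{9}$$

Cut the line into consecutive intervals $Q_m$ of length $\delta$. If $\xi\in Q_m$ and $\delta\le x-\xi<2\delta$, then $x$ lies in $Q_{m+1}$ or $Q_{m+2}$. The corresponding blocks of the kernel $|\rho(x)/\rho(\xi)|$ have norms at most $\delta[\rho]$ and $2\delta[\rho]$. The blocks of each kind form an orthogonal direct sum.

The part of $P_F$ with $\delta\le x-\xi<2\delta$ therefore has norm at most

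$$3\delta F(\delta)[\rho]\le6[\rho]\int_{\delta/2}^\delta F.$$

Summing over $\delta=2^{-j}M$ with $j\ge1$ gives (9).

**The resolvent.** Let $\lambda=1/s$ and $\sigma=\operatorname{Re}\lambda>0$. By (3),

$$\operatorname{Re}s\,(s-\mathcal K)^{-1}=\frac{\sigma}{\bar\lambda}\,\mathcal I-\frac{\lambda}{\bar\lambda}\,\sigma T_\lambda,$$

where $T_\lambda$ has the kernel $\rho(x)\rho(\xi)^{-1}e^{-\lambda(x-\xi)}$. Conjugation by a unimodular function turns $T_\lambda$ into $P_F$ with $F(v)=e^{-\sigma v}$. So (9) gives $\operatorname{Kr}(\mathcal K)\le1+6[\rho]$.

Letting $\operatorname{Im}\lambda\to\infty$ gives $\operatorname{Kr}(\mathcal K)\ge\sigma\|P_F\|$. Take $\sigma=1/\delta$ and keep only the block from $(x-\delta,x)$ to $(x,x+\delta)$, on which $F\ge e^{-2}$. This yields $\operatorname{Kr}(\mathcal K)\ge e^{-2}[\rho]$.

**The semigroup.** With $v=x-\xi$, the kernel of $e^{t\mathcal K}-\mathcal I$ is

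$$-\frac{\rho(x)}{\rho(\xi)}\sqrt{t/v}\,J_1(2\sqrt{tv}).$$

The function $\sqrt z\,J_1(z)$ is bounded on $(0,\infty)$. Applying (9) to a constant multiple of $t^{1/4}v^{-3/4}$ proves the growth bound.

**The example.** For $0<\alpha<\frac12$, the function $|x|^{2\alpha}$ is a Muckenhoupt $A_2$ weight, so $[x^\alpha]<\infty$. Let $\delta=t^{-1/2}$ and $f=x^\alpha\mathbb 1_{(0,\delta)}$. Then $\|f\|\le t^{-\alpha/2-1/4}$.

Since $e^{-t\mathcal V}1=J_0(2\sqrt{tx})$, for $x>\delta$ we have

$$e^{t\mathcal K}f(x)=x^\alpha\left(J_0(2\sqrt{tx})-J_0\big(2\sqrt{t(x-\delta)}\big)\right).$$

By the large-argument expansion of $J_0$, the difference in parentheses equals

$$-\frac{2}{\sqrt\pi\,(tx)^{1/4}}\left(\sin\frac1{2\sqrt x}\ \sin\Big(2\sqrt{tx}-\frac\pi4-\frac1{2\sqrt x}\Big)+o(1)\right),$$

uniformly on $[\frac12,1]$. The first sine is bounded below there, and the square of the second has mean tending to $\frac12$. Hence $\|e^{t\mathcal K}f\|\ge ct^{-1/4}$ for large $t$. Dividing by $\|f\|$ finishes the proof. $\square$

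## E. The Proof of Theorem 5.1

The frozen operator is dissipative, so a frozen kernel is bounded by $\|b'\|\|c'\|$. Hence no constant below $G$ can work in part 1. If $G=\infty$, the uniform boundedness principle gives $b,c$ with an unbounded kernel, which proves part 2.

Let $G<\infty$. By Theorems 4.1 and 4.3, we have $\varphi\psi<0$ almost everywhere and $G=\Gamma$. In normal form, the two operators are $-\rho\mathcal V\rho^{-1}$ and $-\mathcal V$ on the same interval $(0,M)$. For $0\le\delta\le M$, put

$$R(\delta)=\int_0^{M-\delta}\frac{\rho(x+\delta)}{\rho(x)}\,b(x)\overline{c(x+\delta)}\,\mathrm dx .$$

By (3), this function determines the kernel:

$$\langle e^{t\mathcal K}b,c\rangle=R(0)+\sum_{n\ge1}\frac{(-t)^n}{n!\,(n-1)!}\int_0^M\delta^{n-1}R(\delta)\,\mathrm d\delta .$$

It therefore suffices to reproduce $R$ with the gate $1$.

Take $r$ from (8), and put $\ell=\log r$ and $m=\rho/r$. Then $1\le|m|\le\Gamma$. Define $b_\theta=e^{i\theta\ell}b/m$ and $c_\theta=e^{i\theta\ell}\,\overline m\,c$. By (7),

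$$R(\delta)=\int\!\!\int_{\mathbb R}b_\theta(x)\overline{c_\theta(x+\delta)}\,\mathrm dx\,\mathrm d\mu(\theta).$$

This formula extends $R$ to a continuous function on $\mathbb R$ with support in $[-M,M]$. By the Cauchy–Schwarz inequality and Plancherel's theorem,

$$\frac1{2\pi}\|\hat R\|_{L^1}\le\Gamma\|b\|\|c\|.$$

The function $R(M-\cdot)$ vanishes on the negative half-line, so its Fourier transform belongs to the Hardy space $H^1$. By the Riesz factorization theorem, an $H^1$ function is the product of two $H^2$ functions with equal boundary modulus. Consequently $R(M-\cdot)=f*g$ for some $f,g\in L^2(0,\infty)$ with $\|f\|\|g\|=\|\hat R\|_{L^1}/(2\pi)$. Both sides are continuous, so for every $0\le\delta\le M$,

$$R(\delta)=\int_0^{M-\delta}f(x)\,g(M-\delta-x)\,\mathrm dx.$$

On $(0,M)$, take $b'=f$ and $c'(y)=\overline{g(M-y)}$. $\square$

## F. The Proof of Theorem 6.2

**The upper bound.** Let $\Gamma_U<\infty$, and let $w(x)$ be the supremum in (6) over chains with $x_0=x$. Then $1\le w\le\Gamma_U$. For $\xi\le x$, adding one link at the start of a chain gives

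$$w(\xi)\ge\frac{|\rho_a(x)|}{|\rho_a(\xi)|}\,w(x).$$

Thus $w|\rho_a|$ is non-increasing for every $a$, and in particular $w$ is measurable. By Lemma A.2, every $w\mathcal K_aw^{-1}$ is dissipative. Hence $\Lambda\le\Gamma_U$.

**The lower bound.** Call a family $(f_\epsilon)$ in $L^2$ a *packet* at $x_0$, with frequency $\eta>0$ and profile $g\in L^2(\mathbb R)$, if there are unimodular constants $c_\epsilon$ such that

$$\left\|f_\epsilon-c_\epsilon\,\epsilon^{-1/2}e^{i\eta(x-x_0)/\epsilon^2}g\Big(\frac{x-x_0}\epsilon\Big)\right\|\to0\qquad(\epsilon\to0).$$

Its *size* is $\|g\|=\lim\|f_\epsilon\|$. Three operations preserve packets.

*(i) Multiplication.* A bounded function that is continuous at $x_0$ multiplies the profile by its value at $x_0$. This includes restriction to an open interval containing $x_0$.

*(ii) Change of variable.* Let $X$ be an increasing $C^2$ diffeomorphism between open intervals. The unitary map $F\mapsto\sqrt{X'}\,(F\circ X)$ sends a packet at $X(x_0)$ to a packet at $x_0$ of the same size. The new frequency is $\eta X'(x_0)$, and the new profile is

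$$\sqrt{X'(x_0)}\;e^{i\eta X''(x_0)y^2/2}\,g\big(X'(x_0)y\big).$$

For continuous compactly supported $g$, this is Taylor's formula. The general case follows by density.

*(iii) Transport.* Let $\delta\ge0$ and $t=\delta\eta^2\epsilon^{-4}$. The multiplier $e^{it/\zeta}$ sends a packet at $x_0$ with frequency $\eta$ to a packet at $x_0+\delta$ of the same size.

To see this, write $\zeta=\eta/\epsilon^2+v/\epsilon$. Up to $o(1)$ in $L^2$, the Fourier transform of the packet is $c_\epsilon\epsilon^{1/2}e^{-i\zeta x_0}\hat g(v)$. For fixed $v$,

$$\frac t\zeta=\frac{2\delta\eta}{\epsilon^2}-\delta\zeta+\frac{\delta v^2}{\eta}+O(\epsilon).$$

The first term is a constant phase, and the second translates by $\delta$. The third changes the profile by a unitary operator. Dominated convergence removes the remainder. By Lemma A.3, the same conclusion holds for $\lfloor t/\Delta\rfloor$ bilinear steps of a fixed size $\Delta$, since the two multipliers differ by $O(\epsilon^2)$ for fixed $v$.

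Now let $X_a(x)=\int_0^xp_a$, and let $J_a$ be the corresponding unitary map from (ii). We have

$$e^{t\mathcal K_a}=\rho_a\,J_a\,e^{-t\mathcal V}J_a^{-1}\rho_a^{-1},$$

and likewise for powers of a bilinear step. All factors are bounded uniformly in $t$.

Let $0<x\le y<1$, and apply (i)–(iii) with $\delta=X_a(y)-X_a(x)$. Running mode $a$ for a suitable time moves any packet at $x$ to a packet at $y$. It multiplies the size by $|\rho_a(y)/\rho_a(x)|$.

Doing this along a chain shows that both gains are at least the product in (6). By continuity of the gates, chains inside $(0,1)$ have the same supremum as all chains. So both gains are at least $\Gamma_U$, and (2) gives equality throughout.

**Formula (1).** The logarithm of the product in (6) is at most $\int_{x_0}^{x_m}\max_a(\log|\rho_a|)'$. Conversely, partition $[x,y]$ finely and use on each piece a mode that attains the maximum at its left endpoint. The finitely many derivatives are uniformly continuous, so the resulting sums converge to the integral. $\square$

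## G. The Proof of Theorem 7.1, Theorem 7.2 and Proposition 7.3

Write $A=A^{\rm hippo}$, and let $e_0,\dots,e_{N-1}$ be the standard basis.

*Proof of Theorem 7.1.* For the upper bound, assume $\Gamma_N<\infty$ and put

$$w_j=\max_{k\ge j}\prod_{n=j}^{k-1}\sup_a\left|\frac{d_{a,n+1}}{d_{a,n}}\right|,\qquad W=\operatorname{diag}(w_j).$$

Then $1\le w_j\le\Gamma_N$, and $w_j|d_{a,j}|$ is non-increasing in $j$. The diagonal entries of $A+\frac12I$ are $-\chi_j^2/2$. By Lemma A.2, the matrix $W(A_a+\frac12I)W^{-1}$ is dissipative, and hence so is $WA_aW^{-1}$. Thus $\Lambda\le\Gamma_N$.

For the lower bound, let $n\le N-2$. Reading off two columns of $A$ gives

$$\big((n+1)I+A\big)e_n=-\chi_n\sum_{j>n}\chi_je_j,\qquad \big((n+1)I-A\big)e_{n+1}=\chi_{n+1}\sum_{j>n}\chi_je_j .$$

This is a matrix form of a classical differential recurrence for Legendre polynomials. It shows that the bilinear step of $A_a$ with $\Delta=2/(n+1)$ acts exactly as

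$$e_n\longmapsto-\frac{\chi_n}{\chi_{n+1}}\,\frac{d_{a,n+1}}{d_{a,n}}\,e_{n+1}.$$

Apply these steps for $n=j,\dots,k-1$, choosing the mode freely each time. The factors $\chi_n/\chi_{n+1}$ multiply to $\chi_j/\chi_k\ge(2N-1)^{-1/2}$. This proves the lower bound.

For optimality, put $k=N-1$ and take the single gate $D=\operatorname{diag}(R^{-1},1,\dots,1,R)$ with $R\geq 1$. Then $\Gamma_N=R^2$. A product of bilinear steps has the form $D\Phi(A)D^{-1}$, where $\Phi$ is rational, $|\Phi|\le1$ on $\operatorname{Re}s\le0$, and $\|\Phi(A)\|\le1$. Its norm is at most $R^2|\Phi(A)_{k0}|+O(R)$, uniformly in $\Phi$.

Forward substitution gives

$$\big((s-A)^{-1}\big)_{k0}=-\frac{\chi_k}{(s+1)(s+k+1)}\prod_{n=1}^{k-1}\frac{s-n}{s+n+1}.$$

On the imaginary axis, the modulus telescopes to $\chi_k/(|s+k||s+k+1|)$. Cauchy's formula for the left half-plane now yields

$$|\Phi(A)_{k0}|\le\frac1{2\pi}\int_{\mathbb R}\frac{\chi_k\,\mathrm dy}{y^2+k^2}=\frac{\sqrt{2N-1}}{2N-2}.$$

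Let $R\to\infty$. $\square$

*Proof of Theorem 7.2.* The upper bounds follow from Theorem 7.1, because $\Gamma_N\le\Gamma_U$.

For the lower bounds, identify an $N\times N$ matrix $T$ with the operator on $L^2(0,1)$ whose kernel is $NT_{jk}$ on the cell $[\frac jN,\frac{j+1}N)\times[\frac kN,\frac{k+1}N)$. This operator acts as $T$ on step functions and vanishes on their orthogonal complement. Since gains are at least $1$, the identification does not change them.

With $x_j=(j+\frac12)/N$, we have $\chi_j\chi_k/N=\sqrt{2x_j}\sqrt{2x_k}$. The kernels of $N^{-2}A_a$ therefore converge boundedly and almost everywhere to the kernel (4) with rate $2x$ and gate $\rho_a$. Hence $N^{-2}A_a\to\mathcal K_a$ in norm for each $a$.

Every fixed finite product of steps of $\{\mathcal K_a\}$ is thus a norm limit of products of steps of $\{A_a\}$, with step sizes divided by $N^2$. By Theorem 6.2, the lower limit of each gain is at least $\Gamma_U$. $\square$

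*Proof of Proposition 7.3.* Only the bound on $G^{\rm zoh}$ does not follow directly from Theorem 7.1.

Let $\bar A=(A_1+A_2)/2$. By the Lie product formula, $\|e^{t\bar A}\|\le G^{\rm zoh}$ for all $t\ge0$. Hence

$$\big\|(\tfrac12I-\bar A)^{-1}\big\|\le2G^{\rm zoh}.$$

The matrix $\bar A$ is obtained from $A$ by multiplying the entries with odd $j-k$ by $c=(\kappa+\kappa^{-1})/2$.

Solve $(\frac12I-\bar A)h=v$, where $v_n=\chi_n$ for even $n$ and $v_n=0$ for odd $n$. Note that $\|v\|\le N$. Put

$$z_n=(-1)^n\chi_nh_n,\qquad \theta_n=\frac{2n+3}{2(2n+1)}.$$

Divide row $n$ by $\chi_n$, and for $n\ge2$ subtract the similarly normalized row $n-2$. This gives

$$\theta_0z_0=1,\qquad\theta_1z_1=cz_0,\qquad\theta_nz_n=cz_{n-1}-(1-\theta_{n-2})z_{n-2}.$$

We claim that $2\theta_nz_n\ge\kappa z_{n-1}>0$ for all $n\ge1$. For $n=1,2$, this follows from $2c\ge\kappa$ and $\theta_0>1$. For $n\ge3$, we have $\theta_{n-1}\le\theta_{n-2}<1$, and so $(1-\theta_{n-2})\theta_{n-1}\le\frac14$. The induction hypothesis then gives

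$$\theta_nz_n\ge\left(c-\frac{2(1-\theta_{n-2})\theta_{n-1}}\kappa\right)z_{n-1}\ge\left(c-\frac1{2\kappa}\right)z_{n-1}=\frac\kappa2z_{n-1}.$$

Starting from $z_0=2/3$, the product telescopes to $z_{N-1}\ge2\kappa^{N-1}/(2N+1)$. Therefore

$$2NG^{\rm zoh}\ge|h_{N-1}|\ge\frac{2\kappa^{N-1}}{(2N+1)^{3/2}}.\qquad\square$$
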